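\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\ch}{\mathsf{c}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sz}{\mathsf{z}}

\begin{document}

\begin{center}
{\bf\LARGE A Finite-State Stochastic Decoder of LDPC Codes\\[4pt] that Attains the Sum-Product Threshold}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Stochastic decoders of low-density parity-check codes exchange single bits and use XOR gates as check nodes. Their original promise was that a small, fixed circuit could be made as accurate as desired by running it longer. The versions that approach the sum-product algorithm, however, keep a number on every edge, and its word length grows with the accuracy. We prove that this growth is unnecessary. We consider regular codes with variable degree at least three, on a class of symmetric channels that includes the binary symmetric and Gaussian channels. Our decoder has an absolute constant number of flip-flops per edge and is driven by a data-independent sequence of broadcast instructions. At distance $\eps$ from the sum-product threshold, its bit error rate in the limit of large block length is at most $\eps$ after $\mathrm{poly}(1/\eps)$ clock cycles. The decoder stores accurate messages on a sparse set of edges and regenerates the others as Gaussian samples with negligible bias. These samples are so predictable that few of them need to be stored.
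\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes are decoded by the sum-product (SP) algorithm, which passes real numbers along the edges of a sparse graph. For long codes it succeeds up to a sharp noise threshold, and no local algorithm does better~\cite{RU}. In a fully parallel circuit, every edge pays for the precision of these numbers in wires and flip-flops. Gaudet and Rapley~\cite{GR} proposed to replace the numbers by random bit streams. An edge then needs one wire in each direction, and a check node is an XOR gate. The precision of a stream is set by its length, so one may hope to buy accuracy with time alone.

In practice the memory came back. Streams become correlated and latch~\cite{Win}. The remedies, which include edge memories~\cite{EM}, tracking forecast memories~\cite{TFM,Cai} and relaxed estimators~\cite{RHS}, store a multi-bit estimate of a probability. Noorshams and Iyengar~\cite{NI} took up the theory of such decoders. They introduced Markov based stochastic decoding (MbSD) and studied its convergence to SP, over a fixed number of iterations, as the stream length $2k$ grows. Each edge of MbSD has a counter of about $\log_2 k$ bits, so its circuit also grows with the accuracy.

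Existing theory suggests that such growth is unavoidable. For reconstruction on trees, Jain, Koehler, Liu and Mossel~\cite{JKLM} proved that a one-pass message-passing algorithm needs $\Theta(\log(1/\eps))$ bits per message to come within $\eps$ of the threshold. For LDPC codes, Kudekar, Richardson and Iyengar~\cite{KRI} recover the SP threshold as the saturation level tends to infinity. They ask how saturation and quantization should scale with the gap to the threshold. One can save memory by recomputing every message from the received word, but this takes time exponential in the number of SP iterations, which diverges at the threshold.

This leaves two questions. Can one fixed circuit per edge reach the SP threshold? If so, can it do so in time polynomial in the inverse gap? We answer both affirmatively for regular codes. To our knowledge, the second question was open even for decoders with $o(\log(1/\eps))$ bits per edge.

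The construction has three parts. First, we keep accurate messages on a vanishing fraction of the edges. We show that they restore the quality of all other messages at an exponential rate, however close the channel is to the threshold. The proof uses the less noisy order of channels, which Roozbehani and Polyanskiy~\cite{RP} applied to belief propagation. Second, we carry out this restoration with low-precision Gaussian samples, and recover precision by averaging many runs. A nonlinear update turns noise into bias, which averaging cannot remove. We therefore use a randomized update whose bias is negligible. Kernels that transform a Gaussian mean nonlinearly were constructed by Lou, Bresler and Pananjady~\cite{LBP}, and are related to Bernoulli factories~\cite{NP}. Ours is iterated many times, so it must also propagate the variance correctly to first order. Third, we show that almost all rounded samples can be predicted exactly from a sparse subset of them.

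Section~\ref{SecSetup} gives the background and the hardware model. Section~\ref{SecAlg} describes the algorithm and states the main results, which are proved in Section~\ref{SecProof}. The proofs of five lemmas are in the appendices.

\section{Background and Problem Setup}\label{SecSetup}

\subsection{Factor Graphs of Regular Codes}

We consider factor graphs with variable degree $d_v\ge3$ and check degree $d_c>d_v$. Write $p=d_v-1$, $q=d_c-1$ and $D=pq$. An edge $e$ stands for the variable-to-check message that it carries. Its $D$ \emph{children} are the edges whose messages enter its update, namely $q$ edges at each of the $p$ other checks of its variable node. The edges at every node are numbered cyclically. Moving to the next edge at the variable node, and then to the next edge at the check node, defines a permutation $\pi$ of the edges. The image $e\pi$ is a child of $e$.

\subsection{The Sum-Product Algorithm}

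The channel is binary-input, memoryless and symmetric. In terms of log-likelihood ratios (LLRs), the SP update is
\begin{equation}\label{EqF}
F(\mu)=L_{\rm ch}+\sum_{k=1}^{p}2\operatorname{artanh}\prod_{l=1}^{q}\tanh(\mu_{kl}/2),\qquad \mu\in\mathbb{R}^D .
\end{equation}
Its partial derivatives have absolute value at most one.

We use standard facts about density evolution~\cite[Ch.~4]{RU}, \cite{KYMP}. A \emph{density} $\sa$ is the law of the LLR $L$ of a symmetric channel with input zero, and $m=\tanh(L/2)$ is its \emph{soft bit}. The useless channel is $\Delta_0$. We write $\sa\preceq\sa'$ if $\sa$ is a degraded version of $\sa'$, so larger means better. Equivalently, $\E_{\sa}h(|m|)\le\E_{\sa'}h(|m|)$ for every convex nondecreasing $h$. The variable and check operations $\circledast$ and $\boxtimes$ preserve this order. One iteration on the channel $\ch$ is
\[
T_{\ch}(\sa)=\ch\circledast(\sa^{\boxtimes q})^{\circledast p}.
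\]
Let $M_n(\sa)=\E m^{2n}$, which is multiplicative under $\boxtimes$. Let $J=M_1$ and $B(\sa)=\E e^{-L/2}=\E\sqrt{1-m^2}$. Then $1-J\le B\le\sqrt{1-J}$, and
\begin{equation}\label{EqB}
B(T_{\ch}\sa)\le B(\ch)\,f(B(\sa)),\qquad f(x)=\big(1-(1-x)^q\big)^p .
\end{equation}
SP \emph{succeeds} on $\ch$ if $J(T_{\ch}^t\Delta_0)\to1$.

Suppose that an observation with soft bit $m$ is obtained by symmetric, randomized processing of one with soft bit $m'$. For a uniform input, $m$ is the conditional expectation of $m'$. Hence
\begin{equation}\label{EqProj}
J(\sa')-J(\sa)=\E(m'-m)^2\le\E(m'-\hat m)^2
\end{equation}
for every estimate $\hat m$ computed from the processed observation.

\subsection{Finite-State Stochastic Decoders}\label{SecModel}

An \emph{$S$-bit stochastic decoder} has $S$ flip-flops per edge, located at the variable nodes. In each clock cycle, a variable node sends one bit on each of its edges. A check node has no memory, and returns on each edge the XOR of the bits on its other edges. The variable node then updates its flip-flops.

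The bits sent and the update are Boolean functions of the node's flip-flops, its incoming bits, fresh fair bits, the hard-wired port numbers of its edges, and one comparator bit. The comparator compares the received value with a threshold. The received value is read-only, and on the binary symmetric channel it is a single bit.

The functions and the threshold for each cycle are broadcast to all nodes. We call their sequence the \emph{program}. It may depend on the degrees, the channel and the desired accuracy. It does not depend on the graph, the block length or the received word. The decisions are read from designated flip-flops when the program ends.

\section{Algorithm and Main Results}\label{SecAlg}

\subsection{The Proposed Stochastic Algorithm}

Fix a small $\eps>0$. Let $b$ be the least power of four with $b\ge\log(1/\eps)$, and set
\[
\eta=b^{-2},\quad \kappa=b^{-1/2},\quad \delta=\eps^5,\quad u=b^{80},\quad \sigma=u^{-14},\quad \Omega=\exp(b^{1/3}).
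\]
Thus $\Omega$ exceeds every fixed power of $b$, while $\kappa\log\Omega\to0$. With the constant $A$ of Lemma~\ref{LemLevel} below, let $g_i=(1-\eta/(4A))^i$. Let $R=O(b^3)$ be the least integer with $g_R\le\eps/(2A)$.

The comparator is used to quantize the soft bit of the channel $\ch$ into symmetric cells of width at most $\delta$. This gives a channel $\tilde\ch\preceq\ch$ with $J(\ch)-J(\tilde\ch)\le\delta$, whose LLRs we use in~\eqref{EqF}.

Each edge is independently labelled an \emph{anchor} with probability $\eta$, a \emph{relay} with probability $\kappa$, and \emph{plain} otherwise. Decoding proceeds in \emph{phases}. During a phase every anchor holds a fixed symbol, which a table in the program converts to its LLR. The purpose of the phase is to compute better symbols.

\paragraph{Target messages.}
A phase estimates messages $L_e^{\alpha}$ that are never computed exactly. The index $\alpha=(i,j)$ consists of a \emph{sweep} $1\le i\le R$ and a step $1\le j\le b$, ordered lexicographically. The message $L_e^{(i,j)}$ is given by~\eqref{EqF}. Each of its inputs is independently erased (set to zero) with a small probability $t_{(i,j)}$. Otherwise the input from a child $e'$ is
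\[
\text{the LLR of its symbol if $e'$ is an anchor},\qquad
L_{e'}^{(i-1,b)}\ \text{if $e'$ is a relay},\qquad
L_{e'}^{(i,j-1)}\ \text{if $e'$ is plain}.
\]
Here $L^{(0,b)}=0$. Sweep $i$ is \emph{cold} if $g_{i-1}\Omega\ge1$, and then $L^{(i,0)}=0$. Otherwise it is \emph{warm}, and $L^{(i,0)}=L^{(i-1,b)}$. The probabilities $t_\alpha$ and a stopping index $\alpha^*=(i^*,j^*)$ are chosen offline for each phase, as described in Section~\ref{SecProof}.

\paragraph{Gaussian samples.}
A \emph{sample} of a number $\mu$ is a random pair $(Y,v)$ such that $Y\sim N(\mu,v)$ given $v$. The next lemma, proved in Appendix~\ref{AppGauss}, lets us run SP on samples.

\begin{lemma}\label{LemGauss}
For large $u$ there is a randomized update with the following property. Its inputs are independent variables $X^{(k)}\sim N(\mu_k,v_k)$, $1\le k\le D$, with unknown means and known variances $v_k\le u^{-25}$. Its output is within total variation distance $e^{-u}$ of a sample $(Y,v)$ of $F(\mu)$ satisfying
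\begin{equation}\label{EqVar}
v\le\sum_k(\partial_kF(\mu))^2v_k+2u^{-3}\max_kv_k .
\end{equation}
The update uses $\mathrm{poly}(u)$ elementary operations.
\end{lemma}

\paragraph{Storing a sample.}
Let $\sigma_e=\sigma/\sqrt\Omega$ for a relay and $\sigma_e=\sigma$ for a plain edge. First add independent Gaussian noise to raise $v$ to the next positive multiple of $\sigma_e^2/u$. Then round $Y$ by the layered coupling of Wilson~\cite{Wil}, as follows. The law $N(0,\sigma_e^2)$ is a mixture of uniform laws on intervals $I\ni0$ of length at least $\sigma_e$.\footnote{Take the region under $e^{-x^2/2}$, reflect its left half in the line of height $1/2$, and cut the result into horizontal slices.} Draw such an $I$ and a uniformly shifted lattice of spacing $|I|$, and replace $Y$ by the lattice point in $Y+I$. This adds independent $N(0,\sigma_e^2)$ noise.

The result is a sample of the same number, with variance larger by at most $2\sigma_e^2$. Given $I$ and the lattice, it is described by two integers, which form its \emph{record}. We clip to $|Y|\le u^2$ and $v\le1$, so a record has $O(b^{1/3})$ bits.

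Relays keep their records. The records of plain edges are compressed without loss. The \emph{prediction} $\hat L_e$ of $L_e^{(i,b)}$ is obtained by evaluating sweep $i$ with the same erasures and two changes. We take $L^{(i,0)}=0$. For a relay, we round $\tanh(Y/2)$ of its sample from sweep $i-1$ to a multiple of $\delta$, and use the tabulated LLR of that symbol. The \emph{default record} has the smallest variance and the lattice point in $\hat L_e+I$. A plain edge keeps its record only if it differs from the default.

\medskip
\noindent The algorithm is as follows.
\begin{enumerate}
\item Draw the labels, and give every anchor an empty symbol with LLR zero.
\item In each phase but the last, draw the erasures once and perform $\lceil1/\delta\rceil$ independent \emph{runs} of the following steps.
\begin{enumerate}[a)]
\item For $i=1,\dots,i^*-1$, every relay computes and stores a sample of $L_e^{(i,b)}$. So does every plain edge if sweep $i+1$ is warm. The edge applies Lemma~\ref{LemGauss} throughout the tree of depth at most $b$ below it, starting from the anchors and the stored samples of sweep $i-1$.
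\item Every anchor computes a sample of $L_e^{\alpha^*}$ in the same way. It clips the sample at $\pm u^2$, rounds it to a multiple of $\delta$, and adds it to an accumulator.
\end{enumerate}
Every anchor then forms the average $\bar Y$ over the runs. Its new symbol is $\tanh(\bar Y/2)$, rounded to a multiple of $\delta$.
\item In the last phase, perform step 2a once. Every variable node then considers the descendants of its first edge at a depth $h=O(b)$. For each of them it computes a sample of $L^{\alpha^*}$, rounds $\tanh(Y/2)$ to a multiple of $\delta$, and looks up the LLR. It applies $h$ ordinary SP iterations and decides by the sign of the result.
\end{enumerate}

\subsection{Discussion on Hardware Implementation}\label{SecHardware}

A \emph{register} is one flip-flop on every edge. A \emph{local circuit} of size $Z$ is a Boolean circuit with at most $Z$ gates and inputs, to be evaluated at every edge $e$. Its inputs are register bits and comparator bits at fixed addresses relative to $e$, at distance at most $Z$. Appendix~\ref{AppMachine} proves the following.

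\begin{lemma}\label{LemMachine}
On the infinite regular tree the following hold.
\begin{enumerate}[(a)]
\item With an absolute constant number of spare registers, a decoder can evaluate a local circuit of size $Z$ at all edges in $\mathrm{poly}(Z,\log(1/\xi))$ cycles. Each edge fails with probability at most $\xi$.
\item Suppose a register flags some edges, each with a $k$-bit record given by local circuits of size $Z$. For $Q\ge2k$, local circuits of size $\mathrm{poly}(Z,Q)$ write the records into one register, and local circuits of size $\mathrm{poly}(Q)$ read them back. The record of $e$ is recovered whenever at most $Q/(2k+2)$ of the edges $e\pi,\dots,e\pi^Q$ are flagged.
\end{enumerate}
\end{lemma}

Thus any local computation of size $e^{O(b)}=\mathrm{poly}(1/\eps)$ is affordable. The real constraint is the average number of bits kept between computations.

\paragraph{Random bits.}
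A circuit at $e$ reads its random bits from a register of fair bits, at the positions $e\pi,e\pi^2,\dots$. These bits can be read again, so the same $I$ and lattice are available when a record is decoded. Edges with disjoint subtrees read independent bits. We fill such a register afresh for every sweep of every run.

The erasures use another register, filled once per phase. If $\alpha$ is the $k$th index, then $L_e^\alpha$ uses the $Du$ positions following $e\pi^{2Duk}$. This suffices because $t_\alpha$ will be a multiple of $2^{-u}$. In the recursion defining a target message, a node and its descendant have different indices, and their depths differ by at most $Rb<Du$. So all erasures in that recursion use disjoint bits.

\paragraph{Arithmetic.}
We use $\mathrm{poly}(u)$ binary digits and clip tabulated LLRs at $\pm u^2$. Within this range, rounding errors change the law of a record by $O(e^{-u})$ per update, provided that a variance may be rounded up by one extra unit. We include these errors with that of Lemma~\ref{LemGauss}. A circuit is made exactly symmetric by multiplying its inputs and its output by the signs of a uniformly random codeword of its local tree. All LLR tables refer to the laws of the symbols that these circuits actually produce.

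\subsection{Main Theoretical Results}

We measure the distance to the threshold by $J$.

\begin{assumption}\label{Ass}
There is a channel $\ch_0\preceq\ch$ on which SP succeeds, and
\[
J(\ch)-J(\ch_0)\ge\eps,\qquad J(\ch_0)\ge\theta,\qquad \E_{\ch}\,e^{3|L|}\le1/\theta .
\]
\end{assumption}

\begin{theorem}[Constant memory, polynomial time]\label{ThmMain}
There is an absolute constant $S$ with the following property. For all $d_c>d_v\ge3$ and $\theta>0$ there is a constant $C$ such that, for every $\eps\in(0,1/2]$ and every channel satisfying Assumption~\ref{Ass}, some program for the $S$-bit stochastic decoder satisfies:
\begin{enumerate}[(a)]
\item It runs for at most $\eps^{-C}$ clock cycles.
\item On any $(d_v,d_c)$-regular graph and for any transmitted codeword, every bit whose neighborhood of radius $\eps^{-C}$ is a tree is decoded incorrectly with probability at most $\eps$.
\end{enumerate}
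\end{theorem}

\begin{theorem}[Thresholds]\label{ThmThreshold}
Consider the random $(d_v,d_c)$-regular ensemble, $d_c>d_v\ge3$, on the binary symmetric or binary-input Gaussian channel. Let $\varsigma>0$ be the noise parameter and $\varsigma^*$ the SP threshold. Bit error rates are taken in the limit of large block length.
\begin{enumerate}[(a)]
\item For every $\varsigma<\varsigma^*$ and $\xi\in(0,1/2]$, some program for the $S$-bit decoder has bit error rate at most $\xi$. If $\varsigma\ge\varsigma^*/2$, its length is at most $\min\{\varsigma^*-\varsigma,\xi\}^{-C}$, where $C$ depends only on the degrees.
\item For $\varsigma>\varsigma^*$, the bit error rates of all programs are bounded away from zero.
\end{enumerate}
\end{theorem}

\paragraph{Remarks:}
The same circuit therefore has exactly the SP threshold and no asymptotic error floor. Only the program changes with the accuracy, and it is shared by all nodes. There is no conflict with~\cite{JKLM}, where each message is formed once from its children. Here information also travels against the direction of the messages, and each message is regenerated many times. No nondegeneracy assumption on the fixed points of density evolution is needed.

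\section{Proof of the Main Results}\label{SecProof}

We work on the infinite tree and, by symmetry, with the all-zero codeword. Constants $C$ and $O(\cdot)$ depend only on $d_v,d_c,\theta$. Assumption~\ref{Ass} survives a decrease of $\eps$, so we may take $\eps$ below any such constant. Until Section~\ref{SecFinish} we let every edge keep whatever record it needs.

Everything computed at an edge depends only on the received values, labels and random bits in its subtree. The symbols of edges with disjoint subtrees are therefore conditionally independent outputs of a symmetric channel. Let $\sfs$ be the density of the anchors' symbols in the current phase. The target messages are exact LLRs, and their densities satisfy
\begin{equation}\label{EqDE}
\sy_{i,j}=T_{\tilde\ch}(\sx_{i,j}),\qquad
\sx_{i,j}=(1-t_{i,j})\big[(1-\eta-\kappa)\sy_{i,j-1}+\kappa\,\sy_{i-1,b}+\eta\,\sfs\big]+t_{i,j}\Delta_0 .
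\end{equation}
We show in turn that the targets improve on $\sfs$, that they are insensitive to noise, that their samples are accurate, and that few records are kept.

\subsection{Progress of the Target Messages}

The first lemma says that messages have light tails until decoding is nearly finished. It is proved in Appendix~\ref{AppTails}.

\begin{lemma}\label{LemTails}
There are positive constants $x_1<x_2<1$, $\gamma<1$, $\kappa_0$, $K_0$ and $\lambda$ such that the following hold for every $\ch'\preceq\ch$ with $J(\ch')\ge\theta$.
\begin{enumerate}[(a)]
\item If $B(\sa)\le x_2$, then $B(T_{\ch'}\sa)\le\gamma B(\sa)$.
\item Let $\sy_0=\Delta_0$ and $\sy_k=T_{\ch'}(\sx_k)$. Suppose that $\sx_k$ is a mixture giving weight at least $1-\kappa_0$ either to $\sy_{k-1}$ or to $\Delta_0$. Suppose that its other components are earlier $\sy$'s or satisfy $\E e^{\lambda|L|}\le2$. If $B(\sy_k)\ge x_1$ for all $k<n$, then for all $k\le n$,
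\begin{equation}\label{EqTails}
\Prob_{\sx_k}(|L|>K_0)\le\frac1{4D},\qquad \E_{\sy_k}e^{\lambda|L|}\le2 .
\end{equation}
\end{enumerate}
\end{lemma}

The second lemma reduces density evolution to scalar inequalities. The \emph{level} of a density is, roughly, the furthest point of the SP trajectory for $\ch_0$ that it dominates. The definition and proof are in Appendix~\ref{AppLevel}. Put $\ell^*=1-x_1^2/2$.

\begin{lemma}\label{LemLevel}
There are a constant $A\ge2$ and a function $\lev$ from densities to $[0,\ell^*]$, nondecreasing under $\preceq$ and at most $J$, with the following properties.
\begin{enumerate}[(a)]
\item If $\lev(\sa_k)\ge\ell+d_k$ with $\ell\in\mathbb{R}$ and $d_k\ge0$, then every mixture satisfies $\lev(\sum\omega_k\sa_k)\ge\ell+\sum\omega_kd_k/A$.
\item $\lev((1-t)\sa+t\Delta_0)\ge\lev(\sa)-At$.
\item $\lev(T_{\tilde\ch}\sa)\ge\min\{\ell^*,\lev(\sa)+\eps/A\}$.
\item Let $\sa\preceq\sa'$ and $d=J(\sa')-J(\sa)$. Then $\lev(\sa')-\lev(\sa)\le Ad^{1/4}$. If $\lev(\sa')<\ell^*$, then also $d\le A(\lev(\sa')-\lev(\sa))$.
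\end{enumerate}
\end{lemma}

From now on let $\ell=\lev(\sfs)$ and $\ell^+=\min\{\ell^*,\ell+\eps/(2A)\}$.

\begin{lemma}\label{LemSweep}
Consider one sweep $\sy_0,\dots,\sy_b$ of~\eqref{EqDE}. Suppose that the relays have level at least $\ell-g$ and that $\lev(\sy_0)\ge\ell-g-g'$, where $g,g'\ge0$. Let $G_j=g+g'(1-\kappa/A)^j$, and suppose that $t_j\le\eta G_j/(2A^2)$. Then for $j\ge1$,
\[
\lev(\sy_j)\ge\min\Big\{\ell^*,\ \ell+\frac{\eps}{A}-\Big(1-\frac{\eta}{2A}\Big)G_j\Big\}\ge\ell-G_j .
\]
\end{lemma}

\begin{proof}
Suppose that $\lev(\sy_{j-1})\ge\ell-G_{j-1}$. By Lemma~\ref{LemLevel}(a), the bracket in~\eqref{EqDE} has level at least
\[
\ell-G_{j-1}+\frac\kappa A(G_{j-1}-g)+\frac\eta AG_{j-1}\ \ge\ \ell-\Big(1-\frac\eta A\Big)G_j .
\]
Now apply parts (b) and (c) of that lemma.
\end{proof}

For $\alpha=(i,j)$ define
\[
w_\alpha=1+\min\{\Omega,1/g_{i-1}\}(1-\kappa/A)^j,\qquad G_\alpha=g_{i-1}w_\alpha\in[\eps/(2A),2].
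\]
We require $t_\alpha\le\eta G_\alpha/(2A^2)$. Since $\kappa b=\sqrt b$, we have $w_{(i,b)}\le1+\eta/(4A)$, and so $(1-\eta/(2A))G_{(i,b)}\le g_i$. Applying Lemma~\ref{LemSweep} to successive sweeps with $g=g_{i-1}$ and $g'=\min\{g_{i-1}\Omega,1\}$ gives
\begin{equation}\label{EqProgress}
\lev(\sy_\alpha)\ge\ell-G_\alpha,\qquad \lev(\sy_{i,b})\ge\ell-g_i,\qquad \lev(\sy_{R,b})\ge\ell^+ .
\end{equation}

Let $\alpha^*$ be the first index at which $\lev(\sy_\alpha)\ge\ell^+$ or $B(\sy_\alpha)<x_1$. Call the earlier indices \emph{open}. The phase is the last one if $B(\sy_{\alpha^*})<x_1$. Level $\ell^*$ implies $B<x_1$, so in every other phase
\begin{equation}\label{EqGain}
\lev(\sy_{\alpha^*})\ge\ell+\eps/(2A).
\end{equation}
If $\E_{\sfs}e^{\lambda|L|}\le2$, Lemma~\ref{LemTails}(b) gives~\eqref{EqTails} for all $\alpha\le\alpha^*$. The next anchor density is degraded from $\sy_{\alpha^*}$, so it satisfies the same hypothesis. Thus~\eqref{EqTails} holds in every phase.

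\subsection{Sensitivity of the Target Messages}

Unrolling a target message gives a random tree. Its nodes are the evaluations of $F$, and each has an index. The tree has at most $e^{O(b^4)}$ nodes. The weight $w$ of a child is at most twice that of its parent.

For a node $x$, let $\tau(x)$ be the supremum of $|\partial L_{\rm root}/\partial L_x|$ when $L_x$ is replaced by an arbitrary real number. Then $\tau(x)\le1$, and $\tau(x)$ does not depend on the subtree of $x$. Also let
\[
\Gamma=\sum_x(\partial L_{\rm root}/\partial L_x)^2,
\]
with the derivatives taken at the actual values. The erasures serve only to obtain the next lemma, which is proved in Appendix~\ref{AppSens}.

\begin{lemma}\label{LemSens}
The $t_\alpha$ can be chosen as multiples of $2^{-u}$ in their allowed ranges so that the tree of every open index $\beta$ satisfies the following.
\begin{enumerate}[(a)]
\item For every $\alpha$, the expected sum of $\tau(x)^2$ over the nodes $x$ whose parent has index $\alpha$ is at most $Cb^{14}w_\beta/w_\alpha$.
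\item $\Prob(\Gamma>u^2)\le e^{-u}$.
\end{enumerate}
\end{lemma}

\subsection{Accuracy of the Samples}\label{SecSamples}

Consider the tree of an index $\beta\le\alpha^*$. Its \emph{data} are its labels, erasures, channel symbols and anchor symbols. Call the data \emph{good} if all LLRs in the tree have magnitude at most $u^2/2$, and the subtree of every node $x$ with an open index has $\Gamma_x\le u^2$. By~\eqref{EqTails}, Lemma~\ref{LemSens}(b) and a union bound, the data are good with probability at least $1-e^{-u/2}$.

Define $\bar v_x$ recursively as the right side of~\eqref{EqVar}. Take $v_k=0$ for an exact input, $v_k=\bar v_{x'}$ for a child $x'$ in the same sweep, and $v_k=\bar v_{x'}+2\sigma_e^2$ for a child stored at an edge $e$. We have $\Gamma_x=1+\sum_{x'}(\partial_{x'}F)^2\Gamma_{x'}$. For good data, induction from the leaves therefore gives
\[
v_k\le u^3\sigma^2=u^{-25},\qquad \bar v_x\le(2D+2)\sigma^2\Gamma_x .
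\]
Given the data, the samples of different children are independent. So Lemma~\ref{LemGauss} applies at every node. \emph{For good data, the output of a run is within total variation distance $e^{-u/2}$ of a sample of the target message with variance at most $\bar v_{\rm root}=O(u^{-25})$.}

The runs are independent given the data. Hence the new anchor symbol estimates the soft bit of $L^{\alpha^*}$ with mean square error $O(\delta)$. By~\eqref{EqProj} and Lemma~\ref{LemLevel}(d), its density $\sfs'$ loses $O(\delta^{1/4})=o(\eps)$ in level. With~\eqref{EqGain}, this gives
\begin{equation}\label{EqPhase}
\lev(\sfs')\ge\lev(\sfs)+\eps/(4A).
\end{equation}

We also need to know that the variance is typically much smaller at the end of a sweep. Write $\bar v_x=\sum_{x'}(\partial_{x'}F)^2\bar v_{x'}+n_x$, so that $\bar v_{\rm root}\le\sum_x\tau(x)^2n_x$. Let $V$ be the maximum of $\E\bar v_{\rm root}/w_\beta$ over open $\beta$.

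A stored plain sample enters only at the first step of a warm sweep, where $w_\alpha\ge\Omega/2$. So every stored input of a node of index $\alpha$ has $\sigma_e^2\le2\sigma^2w_\alpha/\Omega$. For such a node,
\[
\E n_x\le Cw_\alpha\big(\sigma^2/\Omega+u^{-3}V\big).
\]
Given the index of $x$, the variables $n_x$ and $\tau(x)$ are independent. Summing Lemma~\ref{LemSens}(a) over the $O(b^4)$ indices gives $V\le Cb^{18}(\sigma^2/\Omega+u^{-3}V)$. Therefore
\begin{equation}\label{EqTypical}
\E\bar v_{\rm root}\le u\sigma^2/\Omega\qquad\text{at every open index }(i,b).
\end{equation}

\subsection{Most Records Equal the Default}\label{SecDefault}

We claim that a plain edge keeps its record with probability $O(b^{-2})$. Let $i<i^*$, and let sweep $i+1$ be warm. Then $(i,b)$ is open and $g_{i-1}\le2/\Omega$.

By~\eqref{EqTypical} and~\eqref{EqProj}, the rounded relay samples of sweep $i-1$ lose $O(1/\Omega)$ in $J$ relative to $\sy_{i-1,b}$. By Lemma~\ref{LemLevel}(d), their level is at least $\ell-g$, where $g=g_{i-1}+C\Omega^{-1/4}$. Apply Lemma~\ref{LemSweep} with this $g$ and with $g'=1$. Its condition on the erasures holds because $G_j\ge G_{(i,j)}$. It follows that the prediction has level at least $\ell-O(\Omega^{-1/4})$.

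The prediction $\hat L$ is the LLR of an observation obtained by processing the data of the target $L=L_e^{(i,b)}$. The target has level below $\ell^+$, because its index is open. The second part of Lemma~\ref{LemLevel}(d) and~\eqref{EqProj} now give
\[
\E\big(\tanh(L/2)-\tanh(\hat L/2)\big)^2=O(\Omega^{-1/4}).
\]
By~\eqref{EqTails}, $|L|\le(2/\lambda)\log b$ except with probability $2b^{-2}$. Hence $|L-\hat L|\le b^{O(1)}\Omega^{-1/8}$ except with probability $O(b^{-2})$.

By~\eqref{EqTypical}, the computed variance is below $\sigma^2/(2u)$ except with probability $O(u^2/\Omega)$. It is then raised to the default value $\sigma^2/u$. Thus, except with probability $O(b^{-2})$, the value $Y$ to be rounded satisfies $|Y-\hat L|\le\sigma b^{-2}$. The interval $I$ and the lattice are independent of $Y$ and $\hat L$. So $Y+I$ and $\hat L+I$ contain different lattice points with probability at most $|Y-\hat L|/\sigma$. This proves the claim.

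\subsection{Proof of Theorem~\ref{ThmMain}}\label{SecFinish}

\paragraph{Error probability.}
By~\eqref{EqPhase}, there are $O(1/\eps)$ phases. In the last one, $B(\sy_{\alpha^*})<x_1$. Replacing the target by one rounded sample loses $d=O(u^{-25})$ in $J$. Since $|\sqrt{1-m^2}-\sqrt{1-m'^2}|\le\sqrt{2|m-m'|}$, this increases $B$ by at most $\sqrt2\,d^{1/4}$. So $B$ stays below $x_2$.

By Lemma~\ref{LemTails}(a), $h=O(b)$ further iterations give $B\le\eps/8$. Then $\Prob(L\le1)\le e^{1/2}B\le\eps/4$. Allowing for clipping and finite precision, the decision is wrong with probability at most $\eps/2$.

\paragraph{Memory.}
At any time we keep the labels, the erasure register, the anchors' symbols and accumulators, and the records and random registers of the last three sweeps. Anchors have density $b^{-2}$ and hold $O(b)$ bits. Relays have density $b^{-1/2}$ and hold $O(b^{1/3})$ bits. By Section~\ref{SecDefault}, plain edges that keep a record have density $O(b^{-2})$, and they hold $O(b^{1/3})$ bits.

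In each case, a record of $k$ bits is present with probability at most $1/(4k+4)$. We compute the flags first and then write the records by Lemma~\ref{LemMachine}(b). Both passes read the same random bits. The total number of registers is an absolute constant.

\paragraph{Time.}
The algorithm consists of $N_0=\mathrm{poly}(1/\eps)$ evaluations of local circuits. Each has size at most $Z=\mathrm{poly}(1/\eps,Q)$, where $Q$ is the parameter of Lemma~\ref{LemMachine}(b). One decision therefore depends on at most $(Z+1)^{N_0}$ evaluations at individual edges.

In the algorithm with unrestricted records, a flag depends only on the subtree of its edge down to a depth less than some $Z_0=\mathrm{poly}(1/\eps)$. Neither $N_0$ nor $Z_0$ depends on $Q$. Take $Q$ to be a multiple of $Z_0$. The flags of $e\pi,\dots,e\pi^Q$ then split into $Z_0$ classes of independent variables. By Hoeffding's inequality, the condition of Lemma~\ref{LemMachine}(b) fails with probability at most
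\[
Z_0\exp\big(-Q/(CZ_0b^2)\big).
\]
Choose $Q$, and then $\log(1/\xi)$, to be sufficiently large powers of $1/\eps$. A union bound shows that the physical decision differs from the unrestricted one with probability at most $\eps/2$.

The total number of cycles is $N=\mathrm{poly}(1/\eps)$. A decision depends only on a neighborhood of radius $O(N)$, so the analysis applies whenever that neighborhood is a tree. \qed

\subsection{Proof of Theorem~\ref{ThmThreshold}}

Take for $\ch_0$ the channel with parameter $(\varsigma+\varsigma^*)/2$. In both families, $J$ is smooth with a strictly negative derivative, and $\E e^{3|L|}$ is locally bounded. So Assumption~\ref{Ass} holds with $\eps$ a constant multiple of $\min\{\varsigma^*-\varsigma,\xi\}$. The constants are uniform for $\varsigma\ge\varsigma^*/2$. In the random ensemble, a neighborhood of fixed radius is a tree with probability tending to one. Part (a) now follows from Theorem~\ref{ThmMain}. Part (b) holds because SP makes the optimal decision from a tree neighborhood. \qed

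\section{Conclusion}

For regular LDPC codes, time can replace precision at polynomial cost. One wire in each direction, XOR check nodes and a constant number of flip-flops per edge suffice to attain the SP threshold.

The result concerns what this architecture can do in principle. The exponents are large, the program depends on the channel, and we do not propose the decoder for practical block lengths. We have not treated irregular ensembles, for which Lemma~\ref{LemTails} would have to be replaced. It also remains open whether a time-invariant rule, with no broadcast program, can attain the threshold in polynomial time.

\appendix

\section{Proof of Lemma~\ref{LemGauss}}\label{AppGauss}

A check term of~\eqref{EqF} equals $\log\big(\sum_{x\text{ even}}e^{-x\cdot\mu}/\sum_{x\text{ odd}}e^{-x\cdot\mu}\big)$, where $x\in\{0,1\}^q$. A complex shift $\zeta$ multiplies each sum by an average of the numbers $e^{-x\cdot\zeta}$. So $F(\mu+\zeta)-F(\mu)$ is analytic and bounded on a fixed polydisc, uniformly in real $\mu$.

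If all $v_k$ vanish, output $F(\mu)$. Otherwise put $s^2=u^{-3}\max_kv_k$, so that $s\le u^{-14}$. Put $\omega=u^5s$ and $\Sigma=\operatorname{diag}(v_k)$.

\emph{Splitting the input.} Consider independent vectors
\[
X'\sim N\big(\mu,(1+u^{-4})\Sigma\big),\qquad X_0,\dots,X_u\sim N\big(\mu,(u+1)(1+u^4)\Sigma\big).
\]
Their precision-weighted mean is a sufficient statistic with law $N(\mu,\Sigma)$. We can therefore generate them from the input without knowing $\mu$. All coordinates of $X_0,\dots,X_u$ are within $\omega$ of their means, except with probability $O(ue^{-u^2/4})$. Condition on such a value of $X_0$.

Let $a=\nabla F(X_0)$ and $r(\zeta)=[F(X_0+\zeta)-F(X_0)-a\cdot\zeta]/s$. From $X_1,\dots,X_u$ we will generate $W$ within total variation distance $O(e^{-2u})$ of $N(r(\mu-X_0),1)$. The output is
\[
Y=F(X_0)+a\cdot(X'-X_0)+sW,\qquad v=(1+u^{-4})\sum_ka_k^2v_k+s^2 .
\]
Then $Y$ is within the same distance of $N(F(\mu),v)$. The bound~\eqref{EqVar} follows from $|a_k-\partial_kF(\mu)|=O(\omega)=O(u^{-9})$.

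\emph{Generating $W$.} Let $\phi$ be the standard normal density, and let $\Lambda(z,\zeta)=\exp(zr(\zeta)-r(\zeta)^2/2)$. On the polydisc of radius $u\omega$ we have $|r|=O(u^{12}s)=O(u^{-2})$. On this polydisc,
\[
|\Lambda(z,\zeta)-1|\le1\quad\text{for }|z|\le u,\qquad
\int_{-u}^u\phi(z)\Lambda(z,\zeta)\,dz=1+O(e^{-u^2/4}).
\]
Also $\Lambda(z,0)=1$. By Cauchy's inequality, each Taylor coefficient of $\Lambda(z,\cdot)$ of degree $n\ge1$ has modulus at most $(u\omega)^{-n}$.

Truncate the Taylor series at degree $u$. In each monomial, replace the $n$th factor by the corresponding coordinate of $X_n-X_0$. Call the result $\hat\Lambda(z)$. By independence, $\E\hat\Lambda(z)$ is the truncated series at $\mu-X_0$, which equals $\Lambda(z,\mu-X_0)+O(e^{-2u})$.

If a coordinate of some $X_n-X_0$ exceeds $2\omega$ in magnitude, put $W=0$. Otherwise $|\hat\Lambda-1|\le\sum_{n\ge1}(2D/u)^n\le1/2$ on $[-u,u]$. We then draw $W$ from the density proportional to $\phi\hat\Lambda$ on this interval. Rejection sampling with $O(u)$ trials does so up to an error $e^{-2u}$. Cauchy's inequality, applied to the integral above, shows that the normalizing constant is $1+O(e^{-u^2/4})$.

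The same geometric series bounds the $L^2$ norm of $\hat\Lambda(z)$ by $3/2$. By Cauchy--Schwarz, the exceptional event contributes $O(e^{-2u})$ to $\E\hat\Lambda(z)$. So on $[-u,u]$ the density of $W$ is $\phi(z)[\Lambda(z,\mu-X_0)+O(e^{-2u})]$, as required. \qed

\section{Proof of Lemma~\ref{LemMachine}}\label{AppMachine}

(a) A register can be rotated around all variable nodes in one cycle. It can be rotated around all check nodes in $d_c$ cycles. The ports take turns sending their bit while the others send zero, and the neighboring port keeps the XOR output. Each relative address is a word in these rotations, and hence a permutation of the edges. By shifting a register along this permutation and back, all edges can read or write at that address without conflict.

In one round, each edge becomes a candidate with a probability in $(1/(4Z),1/(2Z)]$, by taking the AND of fair bits. A candidate $e$ is \emph{active} if none of $e\pi,\dots,e\pi^Z$ is a candidate. Each edge is active with probability at least $1/(8Z)$. The segments $e\pi,\dots,e\pi^Z$ of active edges are disjoint. The active edges evaluate the circuit gate by gate, keeping the gate values on their segments in a spare register. They then write the result into an output register. A round takes $\mathrm{poly}(Z)$ cycles, and $\lceil8Z\log(1/\xi)\rceil$ rounds suffice.

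(b) For a flagged edge $e$, let $P_n$ equal $n$ minus $k+1$ times the number of flags among $e\pi,\dots,e\pi^n$. Bit $j$ of its record is placed at $e\pi^n$, for the first $n\le Q$ with $P_n=j$. The walk starts at zero and rises by at most one per step. Under the stated condition $P_Q\ge k$, so all $k$ bits are placed.

Suppose that the same cell also held bit $j'$ of a flagged edge $e\pi^d$, with $0<d<n$. Then $P_n=P_{d-1}-k+j'\le P_{d-1}$. This is impossible, since $P_n$ exceeds all earlier values. So no cell is used twice. A circuit finds the cell of a bit, or the owner of a cell, by counting flags. \qed

\section{Proof of Lemma~\ref{LemTails}}\label{AppTails}

The derivative of $f$ is log-concave and vanishes at $0$ and $1$. So $f$ has a single fixed point $x^*\in(0,1)$, with $f(x)<x$ below it and $f(x)>x$ above it. We have $B(\ch')\le\sqrt{1-\theta}$. Choose $x^*<x_0<x_1<x_2<1$ and $\gamma<1$ such that $\sqrt{1-\theta}\,f(x)\le\gamma x$ on $[0,x_2]$. Part (a) follows from~\eqref{EqB}.

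For (b), note that $e^{t|L|}$ is convex and increasing in $|m|$ for every $t>0$. Hence $\E_{\ch'}e^{3|L|}\le1/\theta$. Since $B\le\Prob(|L|\le K)+2e^{-K/2}$, there is a constant $K$ with $\Prob_{\sy_k}(|L|\le K)\ge x_0$ for all $k<n$. The output of a check is no larger in magnitude than any of its inputs. So for all $K_1,K_2$,
\[
\Prob_{\sy_k}(|L|\le pK_1+K_2)\ge(1-e^{-3K_2}/\theta)\,f\big(\Prob_{\sx_k}(|L|\le K_1)\big).
\]
The iterates of $f$ from $x_0$ tend to one. We can therefore choose $h_0$, then $K_2$ and $\kappa_0\le1/(8D)$, so that $h_0$ iterations of
\[
x\mapsto(1-e^{-3K_2}/\theta)f((1-\kappa_0)x)
\]
take $x_0$ above $1-1/(8D)$. Apply the inequality over the $h_0$ steps leading to $\sy_{k-1}$. If $\Delta_0$ was the main component more recently, start there from the value one. This gives the first bound in~\eqref{EqTails} for a constant $K_0$.

The second bound follows by induction. If $L_1,L_2$ are two inputs of a check, its output satisfies $e^{\lambda|L|}\le e^{\lambda K_0}+\mathbf 1\{|L_2|>K_0\}e^{\lambda|L_1|}$. When $\E_{\sx_k}e^{\lambda|L|}\le2$, we obtain
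\[
\E_{\sy_k}e^{\lambda|L|}\le\theta^{-\lambda/3}\big(e^{\lambda K_0}+1/(4p)\big)^p .
\]
This is at most $2$ for a small constant $\lambda$. \qed

\section{Proof of Lemma~\ref{LemLevel}}\label{AppLevel}

\emph{The less noisy order.} For $0\le r<1$, let
\[
\Psi_r(\sa)=\E\frac{m^2}{1-r^2m^2}=\sum_{n\ge1}r^{2n-2}M_n(\sa).
\]
Write $\sa\sqsubseteq\sa'$ if $\Psi_r(\sa)\le\Psi_r(\sa')$ for all $r$. This is the $\chi^2$ form of the less noisy order~\cite{MP}. Bayes' rule gives
\[
\Psi_r(\sa\boxtimes\sz)=\E_{\sz}\big[m^2\Psi_{r|m|}(\sa)\big],\qquad
J(\sa\circledast\sz)=J(\sz)+\E_{\sz}\big[(1-m^2)^2\Psi_{|m|}(\sa)\big].
\]
By the second identity, $\sa\sqsubseteq\sa'$ holds exactly when $J(\sa\circledast\sz)\le J(\sa'\circledast\sz)$ for all $\sz$. So both operations preserve $\sqsubseteq$.

Let $\sa\preceq\sa'$ and $d=J(\sa')-J(\sa)$. The functions $m^{2n}$ and $n(2n-1)m^2-m^{2n}$ are convex and nondecreasing on $[0,1]$. Hence $0\le M_n(\sa')-M_n(\sa)\le n(2n-1)d$. Summing over $n$ gives
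\begin{gather}
d\le\Psi_r(\sa')-\Psi_r(\sa)\le\frac{1+3r^2}{(1-r^2)^3}\,d,\label{EqPsi}\\
(1-J(\sz))^2d\le J(\sa'\circledast\sz)-J(\sa\circledast\sz)\le\chi(\sz)\,d .\label{EqConv}
\end{gather}
Here $\chi(\sz)=\E e^L=\E\frac{1+3m^2}{1-m^2}=1+4\sum_nM_n(\sz)$, which is multiplicative under $\circledast$.

Call a density \emph{light} if $\E e^{3|L|}\le C$. A light density has $\sum n^2M_n=O(1)$, and its $J$ is bounded away from one. If $\sa''\sqsubseteq\sa'$ is light, then
\begin{equation}\label{EqQuarter}
\Psi_r(\sa)\ge\Psi_r(\sa'')-Cd^{1/4}\qquad\text{for all }r .
\end{equation}
Indeed, put $r_0^2=1-d^{1/4}$. For $r\le r_0$, use~\eqref{EqPsi}. For $r>r_0$, use $\Psi_r(\sa)\ge\Psi_{r_0}(\sa)$ and $\Psi_r(\sa'')-\Psi_{r_0}(\sa'')\le d^{1/4}\sum nM_n(\sa'')$.

\emph{The SP trajectory is light.} Let $\sa_t=T_{\ch_0}^t\Delta_0$, stopped at the first $t$ with $J(\sa_t)\ge\ell^*$. Up to the first time that $B<x_1$, Lemma~\ref{LemTails}(b) gives $\E e^{\lambda|L|}\le2$. A check output then has tail $O(e^{-2\lambda K})$ at $K$. So the next variable output has a bounded exponential moment of order $\min\{3,3\lambda/2\}$. Repeating this argument a bounded number of times reaches order $3$. By Lemma~\ref{LemTails}(a), only a bounded number of iterations remain after that time. Each preserves lightness, with a larger constant.

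\emph{Its increments are comparable.} Let $d_t=J(\sa_t)-J(\sa_{t-1})$ and $\sz_t=\sa_t^{\boxtimes q}$. For $t\ge1$,
\[
\chi(\sz_t)-\chi(\sz_{t-1})\le4q\sum_nM_n(\sa_t)^{q-1}\,n(2n-1)\,d_t\le Cd_t .
\]
Since $\chi$ is multiplicative, $\Psi_r(\sa_{t+1})-\Psi_r(\sa_t)\le\chi(\sa_{t+1})-\chi(\sa_t)\le Cd_t$. On the other hand, $J(\sz_t)-J(\sz_{t-1})\ge\theta^{q-1}d_t$, so~\eqref{EqConv} gives $d_{t+1}\ge d_t/C$. Therefore $\Psi_r(\sa_{t+1})-\Psi_r(\sa_t)\le Cd_{t+1}$. This also holds for $t=0$, since $d_1\ge\theta$.

For $0\le\ell\le\ell^*$, let $\sa[\ell]$ be the mixture of two consecutive iterates that has $J=\ell$. It is light, and $\sa[\ell]\preceq T_{\ch_0}\sa[\ell]$. We have shown that, for a large constant $A$,
\begin{equation}\label{EqCurve}
\ell'-\ell\le\Psi_r(\sa[\ell'])-\Psi_r(\sa[\ell])\le A(\ell'-\ell)\qquad\text{for all $r$ and }\ell\le\ell' .
\end{equation}
Define $\lev(\sa)=\max\{\ell\in[0,\ell^*]:\sa[\ell]\sqsubseteq\sa\}$.

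\emph{The four properties.} The functional $\Psi_r$ is linear. So~\eqref{EqCurve} gives (b), and it gives (a) for $\ell\ge0$. For $\ell<0$, apply (a) with base level zero and use $\ell/A\ge\ell$. The first part of (d) follows from~\eqref{EqQuarter} with $\sa''=\sa[\lev(\sa')]$ and the left side of~\eqref{EqCurve}. The second part follows from the left side of~\eqref{EqPsi} and the right side of~\eqref{EqCurve}.

For (c), let $\ell=\lev(\sa)$ and $\sz=(\sa[\ell]^{\boxtimes q})^{\circledast p}$. Then $T_{\tilde\ch}\sa\sqsupseteq\tilde\ch\circledast\sz$, and both $\sz$ and $\ch\circledast\sz$ are light. By \eqref{EqPsi}, \eqref{EqConv} and~\eqref{EqQuarter},
\[
\Psi_r(\tilde\ch\circledast\sz)\ge\Psi_r(\ch\circledast\sz)-C\delta^{1/4}\ge\Psi_r(\ch_0\circledast\sz)+\eps/C-C\delta^{1/4}\ge\Psi_r(\sa[\ell])+\eps/(2C).
\]
Apply~\eqref{EqCurve} and enlarge $A$. \qed

\section{Proof of Lemma~\ref{LemSens}}\label{AppSens}

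\emph{Choice of the erasures.} We average over a perturbation, a device also used in~\cite{Mon}. Choose the $t_\alpha$ independently and uniformly among the multiples of $2^{-u}$ in the lower halves of their ranges. Fix $\alpha\le\beta$ and all parameters except $t_\alpha$. The density $\sy_\beta$ degrades as $t_\alpha$ grows, so the condition $\lev(\sy_\beta)<\ell^+$ holds on an upper interval of the range. By~\eqref{EqProgress} and Lemma~\ref{LemLevel}(d), $J(\sy_\beta)$ varies by at most $2AG_\beta$ on that interval.

The second derivative of $J(\sy_\beta)$ in $t_\alpha$ is at most $e^{O(b^4)}$ in magnitude. So its derivative and its forward difference quotients on the grid differ by at most $2^{-u/2}$. The range has length $\eta G_\alpha/(2A^2)$, and $G_\beta/G_\alpha\le w_\beta/w_\alpha$. Telescoping gives
\[
\E\Big[\frac{w_\alpha}{w_\beta}\Big|\frac{\partial J(\sy_\beta)}{\partial t_\alpha}\Big|\,\mathbf 1\{\lev(\sy_\beta)<\ell^+\}\Big]\le\frac C\eta .
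\]
Sum over the $O(b^8)$ pairs. It follows that some choice of the parameters satisfies
\begin{equation}\label{EqDeriv}
|\partial J(\sy_\beta)/\partial t_\alpha|\le Cb^{10}w_\beta/w_\alpha\qquad\text{for all $\alpha\le\beta$ with $\beta$ open}.
\end{equation}
Differentiating one erasure at a time and using~\eqref{EqProj}, we also have
\begin{equation}\label{EqRusso}
|\partial J(\sy_\beta)/\partial t_\alpha|\ge\E\sum_x\big(m_{\rm root}-m_{\rm root}^{(x)}\big)^2 .
\end{equation}
The sum is over the nodes whose parent has index $\alpha$, and $m^{(x)}_{\rm root}$ is computed with $L_x$ replaced by zero.

\emph{Paths with soft ends.} Each step of a path towards the root passes through a check. Designate one other input of that check. Call the step \emph{soft} if this input has magnitude at most $K_0$, and \emph{hard} otherwise. Call a path a \emph{core} if its first and last steps are soft.

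Suppose that the path from $x$ to the root is a core. Let $\nu(m)$ be the soft bit leaving its last check when $x$ has soft bit $m$. Check and variable updates act on soft bits by M\"obius maps of $(-1,1)$ into itself. A soft check multiplies by a number of magnitude at most $a=\tanh(K_0/2)<1$. So $\nu$ is constant, or is a M\"obius map whose pole has modulus at least $1/a$. Moreover, $|\nu|\le a$ on $[-1,1]$. Consequently,
\[
\tau(x)=\sup_m|\nu'(m)|\frac{1-m^2}{1-\nu(m)^2}\le C\inf_m|\nu'(m)| .
\]
The root has soft bit $(\nu+z)/(1+z\nu)$, where $z$ comes from its channel symbol and its other checks. Hence
\[
|m_{\rm root}-m^{(x)}_{\rm root}|\ge\tau(x)\,|m_x|\,(1-z^2)/C .
\]
Given the labels and erasures along the path, $m_x$ and $z$ are independent of each other and of the inputs that determine $\nu$ and softness. Also $\E m_x^2\ge\theta$ and $\E(1-z^2)^2\ge(1-J(\sy_\beta))^2\ge x_1^4$. By~\eqref{EqDeriv} and~\eqref{EqRusso}, cores contribute at most $Cb^{10}w_\beta/w_\alpha$ to the sum in part (a).

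\emph{General paths.} By~\eqref{EqTails}, the expected number of nodes reached from a given node by $l$ hard steps is at most $4^{-l}$. A path with a soft step consists of $l'$ hard steps, then a core, then $l$ hard steps. Its $\tau$ is at most that of the core. Given the indices at which they meet, the three pieces depend on independent variables.

A child has at most twice the weight of its parent. So the weight ratio of the core is at most $2^{l+l'}w_\beta/w_\alpha$. Sum over $l$, $l'$ and the $O(b^4)$ possible indices at the bottom of the core. The result is at most $Cb^{14}w_\beta/w_\alpha$. Paths with only hard steps contribute at most $\sum_l4^{-l}2^lw_\beta/w_\alpha$. This proves (a).

\emph{Moments.} Let $H$ be the maximum of $\E\sum_x\tau(x)^2$ over open root indices. Cut a path at its highest change of sweep, if there is one. The upper piece has weight ratio at most one. The lower piece ends at an index $(i,b)$, so it has weight ratio at most two. The two pieces are conditionally independent, and $\tau$ is submultiplicative. Part (a) therefore gives $H=O(b^{36})$.

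We now use a tree-graph bound in the style of Aizenman and Newman~\cite{AN}. Expand $\Gamma^n$ as a sum over $n$-tuples of nodes. Mark the nodes of the tuple, their pairwise lowest common ancestors, and the root. There are at most $2n$ marked nodes. For each marked node $x$ other than the root, consider the segment from $x$ up to the child of its nearest marked ancestor. Every one-step derivative has magnitude at most one. So the term of the tuple is at most the product of $\tau^2$ over the segments, where each $\tau$ is taken relative to the top of its segment.

The side inputs of different segments lie in disjoint subtrees. These factors are therefore independent, given the labels and erasures on the spanned tree. Fix the shape of the tree of marked nodes, including the inputs through which they branch. Summing over the segments from the leaves upwards gives at most $H^{2n}$. There are at most $2^{2Dn}$ shapes, and at most $(2n)^n$ assignments of the tuple to the marked nodes. Hence $\E\Gamma^n\le(CnH^2)^n$. With $n=u$, Markov's inequality gives
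\[
\Prob(\Gamma>u^2)\le(Cb^{72}/u)^u\le e^{-u}.
\]
This proves (b). \qed

\end{document}
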